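\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A transfer theorem for the direct kernel hazard estimator and its risk on the whole line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct hazard estimator of Moriyama and Maesono \cite{MM} has a smaller asymptotic variance than the indirect estimator at every point. We ask for which distributions it is the better estimator of the whole hazard curve. We show that, in total variation, the direct estimator at $F$ performs like the indirect estimator at another distribution $TF$, where $T$ is a bijection given by the total time on test. The ratio of the two risks tends to one uniformly over all densities and all bandwidths. We also find the exact order of the cost of estimating the time scale: it is $n^{-1/2}$ for the biweight kernel and $(n^{-1}\log\log n)^{1/2}$ for the Epanechnikov kernel. The map $T$ lowers the extreme value index by one, and the direct estimator misses the usual rate $n^{-2/5}$ for every lifetime with finite variance. A modified estimator attains this rate for all regular tails.
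\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ $(n\ge3)$ be an uncensored sample from a distribution function $F$ with density $f$, survival function $S=1-F$ and hazard function $H=f/S$. We write $F_n$ and $S_n$ for the empirical versions, $X_{(i)}$ for the order statistics, and $K_h(u)=K(u/h)/h$ for a kernel $K$. The indirect estimator of Watson and Leadbetter \cite{WL} divides a kernel density estimator by an estimator of $S$, which we take to be $S_n$. Following an idea of \'Cwik and Mielniczuk \cite{CM}, Moriyama and Maesono \cite{MM} proposed a direct estimator which involves no division. The two estimators are
$$\widetilde H_h(x)=\frac{1}{nS_n(x)}\sum_{i=1}^nK_h(x-X_i),\qquad
\widehat H_h(x)=\frac1n\sum_{i=1}^nK_h\Bigl(\int_{X_i}^xS_n(y)\,dy\Bigr).$$
At a fixed point their asymptotic variances are proportional to $H/S$ and to $H$, respectively. However, the window of $\widehat H_h$ is wider by the factor $1/S(x)$, so the pointwise expansions do not tell us which estimator recovers the whole curve better. This is the question of the present paper.

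The direct estimator smooths on the scale of total time on test (Barlow and Campo \cite{BC}). The same scale appears in the warped kernel method of Chagny \cite{Ch}, who obtained risk bounds in a weighted $L^2$ norm. Estimated changes of scale have been studied by Ruppert and Cline \cite{RC} for densities, by Chagny, Lalo\"e and Servien \cite{CLS} for regression, and pointwise in \cite{MM}, in each case under smoothness assumptions. Expansions of the integrated error of kernel hazard estimators are usually restricted to a compact interval, as in the recent work of Breuil and Kaaka\"\i\ \cite{BK}. For a \emph{known} change of scale, Devroye and Gy\"orfi \cite[Ch.~9]{DG} used the invariance of the $L^1$ distance to reduce a transformed kernel estimator to an ordinary one.

We show that this reduction remains valid when the scale is estimated from the same sample. The result is two-sided, covers the whole line and all bandwidths at once, and assumes nothing about $f$. We know of no earlier result of this kind. It is stated in Section 2, together with the sharp order of the remainder. Section 3 applies it to compare the two estimators, and Section 4 gives a modification with a better rate. All proofs are in the Appendices.

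\section{Hazard estimators and the transfer theorem}

\subsection{Estimators and loss}

We measure the error of an estimator $\check H$ by
$$D(\check H)=\sup_{B}\Bigl|\int_B(\check H-H)S_n\,dx\Bigr|,$$
where $B$ runs over the Borel sets and only $x<X_{(n)}$ contributes. Thus $nD$ is the largest error, over all sets of ages, in the number of failures expected from the observed exposure. Clearly $D\le\int|\check H-H|S_n\,dx\le2D$.

Both estimators belong to one family. Let $\Phi_\kappa$ be the class of positive $C^1$ functions on $(0,1)$ such that
$$|\phi'(u)/\phi(u)|\le\kappa/\min(u,1-u).$$
It contains $u^a(1-u)^b$ when $|a|+|b|\le\kappa$. With the convention $\phi(0)=1$, put
$$\widehat H_{\phi,h}(x)=\frac{\phi(F_n(x))}{nS_n(x)}\sum_{i=1}^nK_h\Bigl(\int_{X_i}^x\phi(F_n(y))\,dy\Bigr),\qquad x<X_{(n)}.$$
The choice $\phi=1$ gives $\widetilde H_h$, and $\phi(u)=1-u$ gives $\widehat H_h$.

Let $\tau$ be a primitive of $\phi(F)$ on the open interval $I=\{0<F<1\}$, and let $T_\phi F$ be the distribution of $Y_i=\tau(X_i)$. Its density $g$ satisfies $g(\tau(x))=f(x)/\phi(F(x))$. Its quantile function is a generalized total time on test transform in the sense of Barlow and Doksum \cite{BD}. By the chain rule, $T_{\phi_1}T_{\phi_2}=T_{\phi_1\phi_2}$ up to translation, so each $T_\phi$ is a bijection of the set of all densities modulo translation.

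For $\phi(u)=1-u$ we write $T$, and for lifetimes we take $\tau(x)=M(x)=\int_0^xS(y)\,dy$. Then $T$ is a bijection of the absolutely continuous life distributions. For example, it maps an exponential distribution to a uniform one.

Finally, we denote the ordinary kernel estimator of $g$ and its total variation error by
$$\widehat g_h(t)=\frac1n\sum_{i=1}^nK_h(t-Y_i),\qquad V_{\phi,h}=\frac12\int|\widehat g_h-g|\,dt.$$

\subsection{Transfer of the error}

Throughout, $K$ is a symmetric density with support $[-1,1]$ which is absolutely continuous on $\mathbb R$. We assume that, for some $0<\rho<1$ and all Borel sets $B$,
\begin{equation}\label{K}
\int_B|K'|\le C_K\Bigl(\int_BK\Bigr)^{\rho}.
\end{equation}
The kernel $K(u)\propto(1-u^2)_+^\alpha$, $\alpha>0$, satisfies (\ref{K}) with $\rho=\alpha/(1+\alpha)$. To see this, use $|K'|\le\alpha K/(1-|u|)$ and split $B$ at $1-|u|=(\int_BK)^{1-\rho}$. Put
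$$\varepsilon_n=\begin{cases}n^{-1/2}&(\rho>1/2),\\ (n^{-1}\log\log n)^{1/2}&(\rho=1/2),\\ n^{-1/(3-2\rho)}&(\rho<1/2).\end{cases}$$

\begin{theorem}
There is a random variable $\Delta_n$, whose law does not depend on $F$, such that almost surely
$$|D(\widehat H_{\phi,h})-V_{\phi,h}|\le\Delta_n\qquad\text{for all }h>0\text{ and }\phi\in\Phi_\kappa.$$
Moreover, $\Delta_n\to0$ almost surely and $E\Delta_n\le C\varepsilon_n$, where $C$ depends only on $K$, $\rho$ and $\kappa$.
\end{theorem}

In particular, $h$ and $\phi$ may depend on the data in any way, and results on the $L^1$ error of kernel density estimators can be carried over. For instance, Devroye \cite{De} proved that for any density and nonrandom $h$ the $L^1$ error tends to zero, in probability or almost surely, if and only if $h\to0$ and $nh\to\infty$. By Theorem 1 the same holds for $D(\widehat H_h)$.

The three cases in $\varepsilon_n$ reflect a real difference between kernels.

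\begin{theorem}
Let $K(u)\propto(1-u^2)_+^\alpha$, $\rho=\alpha/(1+\alpha)$ and $\phi(u)=1-u$. There is $c>0$ such that for all large $n$
$$\sup_FE\sup_{h>0}|D(\widehat H_h)-V_{\phi,h}|\ge c\,\varepsilon_n,$$
where $F$ runs over the absolutely continuous life distributions.
\end{theorem}

Thus the Epanechnikov kernel $(\alpha=1)$ is exactly the critical case. In Theorems 3--6 we assume $\rho>1/4$, so that $\varepsilon_n=o(n^{-2/5})$. This covers the Epanechnikov, biweight and triweight kernels.

\begin{theorem}
Uniformly over all densities $f$, all $h>0$ and all $\phi\in\Phi_\kappa$,
$$\frac{E_F\,D(\widehat H_{\phi,h})}{E_{T_\phi F}\,D(\widetilde H_h)}=1+O(n^{2/5}\varepsilon_n).$$
For large $n$ both risks are at least $cn^{-2/5}$, where $c>0$ depends only on $K$.
\end{theorem}

Since $T$ is a bijection, the risk function of the direct estimator is asymptotically a rearrangement of that of the indirect estimator.

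\section{Comparison of the direct and indirect estimators}

By Theorem 3, the direct estimator is preferable at $F$ when $TF$ is easier than $F$ for a kernel density estimator. If the mean is finite, $M$ compresses the whole tail into a bounded interval. For light tails this makes the problem harder, however smooth $f$ may be.

\begin{theorem}
If $X_1\ge0$ and $EX_1^r<\infty$ for some $r\ge2$, then
$$n^{r/(3r-1)}\inf_{h>0}ED(\widehat H_h)\to\infty.$$
In particular, the direct estimator does not attain the rate $n^{-2/5}$ for any lifetime with finite variance.
\end{theorem}

To obtain exact exponents, we call $F$ \emph{regular with indices} $(\gamma_0,\gamma_1)\in\mathbb R^2$ if $f$ is positive and $C^2$ on $I$, the function $(FS)^2f''/f^3$ is bounded on $I$, and
$$\frac{FSf'}{f^2}\to1+\gamma_0\quad(F\to0),\qquad \frac{FSf'}{f^2}\to-(1+\gamma_1)\quad(F\to1).$$
These limits are the von Mises conditions, so $\gamma_0$ and $\gamma_1$ are the extreme value indices of the left and right tails \cite[Ch.~1]{HF}. We write $\widehat H^{a,b}_h$ for the estimator with $\phi(u)=u^a(1-u)^b$.

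\begin{theorem}
{\rm(i)} Let $F$ be regular, and let $d$ be the diameter of the set $\{-\frac12,\,1,\,\gamma_0-a,\,\gamma_1-b\}$. Then
$$\inf_{h>0}ED(\widehat H^{a,b}_h)=n^{-1/(1+d)+o(1)}.$$
{\rm(ii)} If moreover $\gamma_0-a$ and $\gamma_1-b$ lie in $(-\frac12,1)$, then $ED(\widehat H^{a,b}_h)=O(n^{-2/5})$ for $h\asymp n^{-1/5}$.

\noindent{\rm(iii)} If $F$ is exponential and $A_K=(2\pi)^{-1}\int|u|K(u)\,du\int K^2$, then
$$\inf_hED(\widetilde H_h)\sim\tfrac32(4A_K/n)^{1/3},\qquad \inf_hED(\widehat H_h)\sim\tfrac32(2A_K/n)^{1/3}.$$
\end{theorem}

Suppose that $-1/2<\gamma_0<1$, so that the left tail causes no loss. Then the direct estimator has a worse exponent than the indirect one if $\gamma_1<1/2$, the same exponent if $1/2\le\gamma_1\le1$, and a better exponent if $\gamma_1>1$. Letting $\gamma_1\uparrow1/r$ shows that the exponent in Theorem 4 cannot be improved. Table 1 gives examples.

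In the exponential case the direct estimator needs asymptotically half as many observations, which supports the conclusion of \cite{MM}. For the gamma distribution with shape 10 it is better at most of the points tabulated in \cite{MM}, where each point has its own optimal bandwidth. With one bandwidth for the whole curve, the ratio of its best risk to that of the indirect estimator tends to infinity.

\begin{table}[ht]
\centering
\caption{The exponent $1/(1+d)$ of the best risk}
\begin{tabular}{|l|c|c|c|}
\hline
$F$&$(\gamma_0,\gamma_1)$&indirect&direct\\\hline
exponential&$(-1,0)$&$1/3$&$1/3$\\
gamma or Weibull, shape $1/2$&$(-2,0)$&$1/4$&$1/4$\\
gamma or Weibull, shape $10$&$(-1/10,0)$&$2/5$&$1/3$\\
lognormal&$(0,0)$&$2/5$&$1/3$\\
uniform&$(-1,-1)$&$1/3$&$1/4$\\
beta $B(3,3)$&$(-1/3,-1/3)$&$2/5$&$3/10$\\
L\'evy&$(0,2)$&$2/7$&$2/5$\\\hline
\end{tabular}
\end{table}

\section{Recovery of the usual rate}

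Theorem 5 suggests matching the time scale to the tails. The interval $(-1/2,1)$ is longer than one, so integer exponents and rough estimates of the indices are enough. Let $k=\lfloor\sqrt n\rfloor$, $n\ge16$, and take the estimator of Pickands \cite{Pi},
$$\widehat\gamma_1=\log_2\frac{X_{(n-k+1)}-X_{(n-2k+1)}}{X_{(n-2k+1)}-X_{(n-4k+1)}}.$$
Define $\widehat\gamma_0$ in the same way from $-X_1,\dots,-X_n$, and put $\widehat a=\lfloor\widehat\gamma_0+\frac14\rfloor$ and $\widehat b=\lfloor\widehat\gamma_1+\frac14\rfloor$.

\begin{theorem}
For every regular $F$ and $h\asymp n^{-1/5}$, we have $D(\widehat H_h^{\widehat a,\widehat b})=O_P(n^{-2/5})$.
\end{theorem}

This includes all gamma, Weibull, beta and Pareto distributions. The estimator uses one bandwidth and no boundary kernel, and the endpoints of the support need not be known. By Theorem 3, no nonrandom choice of $\phi\in\Phi_\kappa$ and $h$ gives a risk of smaller order. We have not treated censored data or the Terrell--Scott modification proposed in \cite{MM}.

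\section{Appendices: Proofs of Theorems}

The positive constants $c$ and $C$ may change from line to line. For the uniform empirical distribution function $U_n$ we use the standard bound
\begin{equation}\label{max}
P\Bigl(\sup_{u\le s}|U_n(u)-u|>y\Bigr)\le4e^{-cny^2/s}\qquad(0<y\le s\le1).
\end{equation}
For $s\le1/2$ it follows from Doob's inequality and Bernstein's exponential moment bound, applied to the martingale $(U_n(u)-u)/(1-u)$. The case $s>1/2$ follows by symmetry.

\bigskip\noindent\textbf{Proof of Theorem 1}\medskip

\emph{Step 1: the remainder.} Put $v=\min(F,S)$, and call $z>0$ admissible if
\begin{equation}\label{adm}
|F_n-F|\le zv^{1-\rho}\quad\text{on }\{v\ge z\}.
\end{equation}
Let $Z_n$ be the infimum of the admissible numbers, and let $R_n=\int H|S_n-S|\,dx$. We shall prove the theorem with $\Delta_n=CZ_n+R_n$. This is a function of the uniform variables $F(X_i)$, so its law does not depend on $F$.

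The substitution $t=-\log S(x)$ turns $R_n$ into the $L^1$ distance between $e^{-t}$ and the empirical survival function of a standard exponential sample. Hence $ER_n\le2n^{-1/2}$, and $R_n\to0$ almost surely by the strong law and Scheff\'e's lemma. Also $Z_n^{2-\rho}\le\sup|F_n-F|\to0$. Applying (\ref{max}) on the sets $\{2^{-k-1}<v\le2^{-k}\}$, we get
$$P(Z_n>z)\le8\sum_{k\ge1:\ 2^{-k}\ge z}\exp\bigl(-cnz^22^{k(2\rho-1)}\bigr).$$
If $\rho\ne1/2$, the exponents form a geometric progression. Its least term is at least $cnz^2$ for $\rho>1/2$, and at least $cnz^{3-2\rho}$ for $\rho<1/2$. If $\rho=1/2$, there are at most $\log_2(1/z)$ equal terms. In each case $P(Z_n>y\varepsilon_n)\le Ce^{-cy^2}$ for all $y$ above a constant. Therefore $EZ_n\le C\varepsilon_n$.

\emph{Step 2: truncation.} Fix the sample, $\phi$ and $h$. Let $p_1=\widehat H_{\phi,h}S_n$, and let $p_0=\phi(F)\,\widehat g_h(\tau)$ on $I$. A change of variables shows that $\int p_1\le1$, so $\sup_B|\int_B(p_1-f)|=\int(f-p_1)_+$. Consequently
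\begin{equation}\label{pos}
\Bigl|D(\widehat H_{\phi,h})-\int(f-p_1)_+\Bigr|\le R_n,\qquad V_{\phi,h}=\int_I(f-p_0)_+ .
\end{equation}
It suffices to show that the two integrals in (\ref{pos}) differ by at most $Cz$ for every admissible $z$. Both lie in $[0,1]$, so we may assume $z^{1-\rho}\le1/2$.

On the compact interval $J=\{v\ge z\}$ we then have $|F_n-F|\le v/2$. It follows that $0<F_n<1$ on $J$, and that the empirical measure satisfies
\begin{equation}\label{mass}
F_n\{v\le s\}\le3s\qquad(s\ge z).
\end{equation}
Put $w_0=\phi(F)$, $w_1=\phi(F_n)$ and $w_\theta=(1-\theta)w_0+\theta w_1$ for $0\le\theta\le1$. On $J$, (\ref{adm}) gives $|\log(w_1/w_0)|\le2\kappa zv^{-\rho}\le\kappa$, and hence
\begin{equation}\label{w}
|w_1-w_0|\le Czv^{-\rho}w_\theta .
\end{equation}
For $x,y\in J$ define
$$u_\theta(x,y)=\frac1h\int_y^xw_\theta,\qquad q_\theta(x)=\frac{w_\theta(x)}h\int_JK(u_\theta(x,y))\,dF_n(y),$$
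and let $\Psi(\theta)=\int_J(f-q_\theta)_+$. For $i=0,1$ we have $q_i\le p_i$ and $\int_J(p_i-q_i)\le F_n(J^c)\le3z$. Since $F(J^c)=2z$, the integrals in (\ref{pos}) are within $5z$ of $\Psi(1)$ and $\Psi(0)$.

\emph{Step 3: interpolation.} As $u_\theta$ is affine in $\theta$, the function $q_\theta(x)$ is absolutely continuous in $\theta$, and
$$|\Psi(1)-\Psi(0)|\le\int_0^1\!\int_{A_\theta}|\partial_\theta q_\theta(x)|\,dx\,d\theta,\qquad A_\theta=\{x\in J:q_\theta(x)\le f(x)\}.$$
The restriction to $A_\theta$ is what will control the tails. Fix $\theta$ and drop it from the notation. Let $A(y,\xi)$ be the set of $x\in A$ such that $\xi$ lies between $y$ and $x$, and put
$$m(y,\xi)=\int_{A(y,\xi)}K(u(x,y))\frac{w(x)}h\,dx\le1.$$
By (\ref{w}), $|\partial_\theta u(x,y)|\le Czh^{-1}|\int_y^xv^{-\rho}w|$. Fubini's theorem and (\ref{K}), applied after the substitution $u=u(x,y)$, now give
$$\int_A|\partial_\theta q|\le Cz\int_Av^{-\rho}q+CzQ,$$
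where
$$Q=\int_J\int_{\{\xi\in J:\,|u(\xi,y)|\le1\}}\Bigl(\frac{m(y,\xi)}{v(\xi)}\Bigr)^{\rho}\frac{w(\xi)}h\,d\xi\,dF_n(y).$$
We have $\int_Av^{-\rho}q\le\int v^{-\rho}dF\le C$, so it remains to prove $Q\le C$.

\emph{Step 4: the bound for $Q$.} For $k\ge1$, let $J_k$ be the interval $J\cap\{v>2^{-k-1}\}$, and let $I_k=J_k\cap\{v\le2^{-k}\}$. The sets $I_k$ partition $J$, and $F_n(I_k)\le3\cdot2^{-k}$ by (\ref{mass}).

Consider the part of $Q$ with $y\in I_k$. The range of $\xi$ has measure at most 2 for $w(\xi)d\xi/h$. Since $m\le1$, the points $\xi\in J_k$ contribute at most $2\cdot2^{(k+1)\rho}F_n(I_k)\le C2^{-k(1-\rho)}$.

The other points $\xi$ lie in
$$E_k=\{\xi\in J\setminus J_k:\ |u(\xi,y')|\le1\text{ for some }y'\in J_k\}.$$
This set does not depend on $y$, and $\int_{E_k}w/h\le2$. Let $\xi\in E_k$ and $y\in I_k$, so that $v(\xi)<v(y)$. Since $v$ is unimodal, every $x\in A(y,\xi)$ satisfies $v(x)\le v(\xi)$. Using $q\le f$ on $A$, we obtain
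$$\int_{I_k}m(y,\xi)\,dF_n(y)\le\int_{A\cap\{v\le v(\xi)\}}q\le F\{v\le v(\xi)\}=2v(\xi).$$
H\"older's inequality yields
$$\int_{I_k}\Bigl(\frac{m(y,\xi)}{v(\xi)}\Bigr)^\rho dF_n(y)\le2^\rho F_n(I_k)^{1-\rho}.$$
After integration over $E_k$, this part is also at most $C2^{-k(1-\rho)}$. Summing over $k$ gives $Q\le C$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem 2}\medskip

First let $\alpha>1$. We have $\widehat H_h\le C/h$ and $V_{\phi,h}\le1$. Taking $B=[0,X_{(n)}]$ and letting $h\to\infty$ shows that the supremum over $h$ is at least $(\int HS_n-1)_+$. The integral is the mean of the standard exponential variables $-\log S(X_i)$, so the expectation is at least $cn^{-1/2}$.

Now let $\alpha\le1$. For a small constant $c_0$ and $j\ge0$, put
$$s_j=2^{-j},\quad \ell_j=c_0s_j^{1-\rho},\quad t_j=n^{3j},\quad B_j=[t_j,(1+4\ell_j)t_j].$$
Let $G$ spread the mass $s_j/2$ uniformly on $B_j$, and take $F=T^{-1}G$. Thus $g=s_j/(8\ell_jt_j)\le C/t_j$ on $B_j$. For a nondecreasing absolutely continuous function $\zeta$, define
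$$p_\zeta(t)=\frac{\zeta'(t)}n\sum_iK_h(\zeta(t)-\zeta(Y_i)),\qquad\Omega(\zeta)=\int\min(g,p_\zeta).$$
Let $\zeta_0(t)=t$ and $\zeta_1'=(1-G_n)/(1-G)$, where $G_n$ is the empirical distribution function of the $Y_i$. By (\ref{pos}) and the substitution $t=M(x)$,
$$|D(\widehat H_h)-V_{\phi,h}|\ge|\Omega(\zeta_1)-\Omega(\zeta_0)|-R_n,$$
and $ER_n=o(\varepsilon_n)$.

Put $N_j=\#\{i:Y_i\ge t_j\}$, $\delta_j=N_j/(ns_j)-1$ and $\delta_j^*=\sup_{t<t_{j+1}}|\zeta_1'(t)-1|$. On the gap before $B_j$ we have $\zeta_1'=1+\delta_j$. Summing (\ref{max}) over dyadic blocks gives
\begin{equation}\label{dstar}
P\bigl(\delta_j^*>y(ns_j)^{-1/2}\bigr)\le Ce^{-cy^2}\qquad(1\le y\le\sqrt{ns_j}).
\end{equation}
Suppose that $1/n\le s_j\le1/4$ and $\delta_j^*\le\ell_j/4$, and take $h=(1+\ell_j)t_j$. We evaluate $\Omega(\zeta)$ for $\zeta=\zeta_0,\zeta_1$.

The blocks before $B_j$ have total length at most $2t_{j-1}$, and $p_\zeta\le C/t_j$ on them. They contribute $O(n^{-3})$. The derivative $\zeta'$ is either zero or at least $1/n$, so $\{p_\zeta>0\}$ has length at most $2n^2h$. Hence the blocks after $B_j$ contribute $O(n^2h/t_{j+1})=O(1/n)$.

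On $B_j$, observations from later blocks have no effect. For an observation from an earlier block, the argument of $K$ at the left end of $B_j$ is, up to $O(n^{-3})$,
$$u_0=\frac1{1+\ell_j}\quad\text{for }\zeta_0,\qquad u_1=\frac{1+\delta_j}{1+\ell_j}\quad\text{for }\zeta_1.$$
At the right end it exceeds 1. Both $1-u_0$ and $1-u_1$ lie in $[\ell_j/2,3\ell_j/2]$. Therefore $p_\zeta\le C(\ell_j^\alpha+s_j)/t_j$ on $B_j$, with $C$ independent of $c_0$. Since $\ell_j^{1+\alpha}=c_0^{1+\alpha}s_j$, we have $p_\zeta\le g$ on $B_j$ if $c_0$ is small. Thus $B_j$ contributes $\int_{B_j}p_\zeta$.

When $\zeta_0$ is replaced by $\zeta_1$, the share of the earlier observations in this integral changes by $(1-N_j/n)\int_{u_1}^{u_0}K+O(n^{-3})$. The share of each observation in $B_j$ changes by at most $C\ell_j\delta_j^*/n$, and there are at most $2ns_j$ of them. We conclude that
\begin{equation}\label{gap}
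|\Omega(\zeta_1)-\Omega(\zeta_0)|\ge cs_j^\rho|\delta_j|-Cs_j^{2-\rho}\delta_j^*-C/n.
\end{equation}

If $\alpha<1$, choose $j$ with $L\varepsilon_n\le s_j<2L\varepsilon_n$ for a large constant $L$. Then $\ell_j\sqrt{ns_j}\ge c_0L$. By (\ref{dstar}) and the central limit theorem, with probability at least $1/2$ we have both $\sqrt{ns_j}\,\delta_j^*\le c_0L/4$ and $\sqrt{ns_j}\,|\delta_j|\ge1/2$. On this event (\ref{gap}) applies and is at least $cs_j^{\rho-1/2}n^{-1/2}\ge c\varepsilon_n$.

If $\alpha=1$, consider the indices with $n^{-1/4}\le s_j\le n^{-1/8}$, whose number is of order $\log n$. By (\ref{dstar}), with probability tending to one they all satisfy $\delta_j^*\le(ns_j)^{-1/2}\log n\le\ell_j/4$. The negative terms in (\ref{gap}) are then $o(n^{-1/2})$. Given $N_0,\dots,N_j$, the variable $N_{j+1}$ is binomial with parameters $N_j$ and $1/2$. If $N_j\ge\sqrt n$, the Berry--Esseen theorem shows that the event
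$$|N_{j+1}-N_j/2|\ge\tfrac12\sqrt{N_j\log\log n}$$
has conditional probability at least $(\log n)^{-2/3}$. Hence, with probability tending to one, it occurs for two consecutive indices in our range. One of them then satisfies $s_j^{1/2}|\delta_j|\ge c\varepsilon_n$, and (\ref{gap}) completes the proof. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem 3}\medskip

Write $\bar g=E\widehat g_h$, $\beta=\int|\bar g-g|$, $\sigma=E\int|\widehat g_h-\bar g|$ and $e=2EV_{\phi,h}$. Jensen's inequality and the triangle inequality give
\begin{equation}\label{bv}
\max(\beta,\sigma/2)\le e\le\beta+\sigma.
\end{equation}
By Theorem 1 both risks equal $e/2+O(\varepsilon_n)$. It therefore suffices to prove $e\ge cn^{-2/5}$ uniformly in $g$ and $h$. Lower bounds of this order go back to Devroye and Penrod \cite{DP}; we include a proof of the uniform version.

By scaling, let $h=1$. The characteristic functions satisfy $|\chi_g|(1-\chi_K)\le\beta\le e$, and $1-\chi_K(\xi)\ge c\xi^2$ for $|\xi|\le1$. Esseen's inequality \cite{Es} states that $\eta=\sup_tP(|Y_1-t|\le1)$ is at most $C\int_{-1}^1|\chi_g|$. Hence $\eta\le C\sqrt e$, and we may assume $\eta\le1/2$.

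Let $s^2(t)$ be the variance of $K(t-Y_1)$. By the Cauchy--Schwarz inequality, $\frac12EK^2(t-Y_1)\le s^2(t)\le C\eta$. The sum $\Sigma=n(\widehat g_h(t)-\bar g(t))$ has $E\Sigma^4\le3n^2s^4+Cns^2$, so
$$E|\Sigma|\ge(E\Sigma^2)^{3/2}(E\Sigma^4)^{-1/2}\ge cns^2(t)(1+n\eta)^{-1/2}.$$
Integration over $t$ gives $2e\ge\sigma\ge c(1+n\sqrt e)^{-1/2}$, which implies $e\ge cn^{-2/5}$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem 4}\medskip

We first record three bounds for a fixed density $g$. By Devroye's theorem quoted in Section 2.2, nearly optimal bandwidths satisfy $h\to0$ and $nh\to\infty$, so we assume this. At a Lebesgue point of $g$, the central limit theorem and the boundedness of the second moments give
\begin{equation}\label{clt}
\sqrt{nh}\,E|\widehat g_h(t)-\bar g(t)|\to\Bigl(\frac2\pi\,g(t)\int K^2\Bigr)^{1/2}.
\end{equation}
Fatou's lemma gives the first of the bounds
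\begin{equation}\label{low}
\sigma\ge c(nh)^{-1/2},\qquad\beta\ge ch^2 .
\end{equation}
The second follows from $\beta\ge|\chi_g(\xi)|(1-\chi_K(h\xi))$ at a fixed small $\xi\ne0$. Finally, if the support of $g$ has a finite endpoint $t^*$, the mass of $\bar g$ beyond $t^*$ shows that
\begin{equation}\label{leak}
\beta\ge P(|Y_1-t^*|\le h/2)\int_{1/2}^1K.
\end{equation}

For $Y_1=M(X_1)$ the right endpoint is $t^*=EX_1$. Choose $x$ with $M(x)=t^*-h/2$. The probability in (\ref{leak}) is $S(x)$, and H\"older's inequality gives
$$h/2=E(X_1-x)_+\le\{E(X_1-x)_+^r\}^{1/r}S(x)^{1-1/r}.$$
The first factor tends to zero with $h$. Thus $\beta/h^{r'}\to\infty$, where $r'=r/(r-1)$. By (\ref{bv}) and (\ref{low}),
$$n^{r'}e^{1+2r'}\ge n^{r'}\beta(\sigma/2)^{2r'}\ge c\beta/h^{r'}\to\infty.$$
Since $r'/(1+2r')=r/(3r-1)\le2/5$, Theorem 1 finishes the proof. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorems 5 and 6}\medskip

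Regard $\psi=\log f$ as a function of $s=\log(F/S)$. Then
$$\psi'=FSf'/f^2,\qquad\psi''=(S-F)\psi'-2(\psi')^2+(FS)^2f''/f^3.$$
So regularity means that $\psi''$ is bounded and $\psi'$ has the stated limits. The transformation $T_\phi$ preserves $s$ and replaces $\psi$ by $\psi-a\log F-b\log S$. Hence $G=T_\phi F$ is regular with indices $\gamma_0'=\gamma_0-a$ and $\gamma_1'=\gamma_1-b$. Put
$$\lambda=\max(\tfrac12,-\gamma_0',-\gamma_1'),\qquad\nu=\max(1,\gamma_0',\gamma_1'),$$
so that $d=\lambda+\nu$. We claim that, as $h\to0$ and $nh\to\infty$,
\begin{equation}\label{claim}
e=h^{1/\lambda+o(1)}+(nh)^{-1/(1+\nu)+o(1)}.
\end{equation}
Minimizing over $h$ and applying Theorem 1 then proves (i).

Let $\omega=G(1-G)\asymp\exp(-|s|)$. At an end with index $\gamma$ we have $g=\omega^{1+\gamma+o(1)}$ and $dt/ds=\omega/g=\omega^{-\gamma+o(1)}$. If $\gamma<0$, the end is finite, and the mass within distance $y$ of it is $y^{-1/\gamma+o(1)}$. If $\gamma>0$, then $g(t)=|t|^{-1-1/\gamma+o(1)}$. In all cases $E|Y_1|^r<\infty$ for $r>0$ with $r\max(\gamma_0',\gamma_1')<1$.

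\emph{Lower bounds.} The first term of (\ref{claim}) comes from (\ref{low}) if $\lambda=1/2$, and from (\ref{leak}) if $\lambda>1/2$. The second comes from (\ref{low}) if $\nu=1$. If $\nu>1$, fix $\delta>0$ and consider the points $|t|\ge(nh)^{\nu/(1+\nu)+\delta}$ in the heavier tail. There $nP(|Y_1-t|\le h)\le1/2$ for large $n$, so $\widehat g_h(t)=0$ with probability at least $1/2$. Thus $e$ is at least half the mass of this region, which is $(nh)^{-1/(1+\nu)-\delta/\nu+o(1)}$.

\emph{Upper bound for $\beta$.} Let $0\le\vartheta_L\le1$ be a $C^2$ function equal to 1 on $[-L,L]$ and to 0 outside $[-L-1,L+1]$, with derivatives bounded independently of $L$. Put $g_L=g\,\vartheta_L(s)$. Then $\int|g-g_L|\le2\exp(-L)$ and $g_L'=(\psi'\vartheta_L+\vartheta_L')g^2/\omega$, where now $\psi=\log g$. Therefore
$$\int|g_L''|\,dt=\int\Bigl|\frac{dg_L'}{ds}\Bigr|ds\le C\int_{|s|\le L+1}\frac{g^2}\omega\,ds\le\exp\{(2\lambda-1+o(1))L\}.$$
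Taylor's formula gives $\beta\le4\exp(-L)+h^2\int|g_L''|$. Taking $\exp(-L)=h^{1/\lambda}$, we get $\beta\le h^{1/\lambda+o(1)}$. If both indices exceed $-1/2$, then $\int g^2\omega^{-1}ds<\infty$, and letting $L\to\infty$ gives $\beta=O(h^2)$.

\emph{Upper bound for $\sigma$.} For $0<\theta\le1/2$,
$$E|\widehat g_h-\bar g|\le\min\bigl(2\bar g,\ C\sqrt{\bar g/(nh)}\bigr)\le C(nh)^{-\theta}\bar g^{1-\theta}.$$
By H\"older's inequality with the weight $(1+|t|)^r$, the integral $\int\bar g^{1-\theta}$ is bounded for $h\le1$ if $E|Y_1|^r<\infty$ for some $r>\theta/(1-\theta)$. This allows every $\theta<1/(1+\nu)$, and it allows $\theta=1/2$ if both indices are less than 1. We have proved (\ref{claim}) and (ii).

For (iii), by scaling it suffices to consider the standard exponential density $g$ and its transform, the uniform density on $[0,1]$. Let $j(g)$ be the number of jumps, each of which has size one. Within distance $h$ of the jumps, the integrated absolute bias is $j(g)h\int|u|K+O(h^2)$, and the random part is $O(h(nh)^{-1/2})$. Elsewhere the integrated bias is $O(h^2)$, and (\ref{clt}) can be integrated by dominated convergence. Hence
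$$e\sim j(g)\,h\int|u|K+\Bigl(\frac{2\int K^2}{\pi nh}\Bigr)^{1/2}\int\sqrt g.$$
The minimum of the right side is $3\{j(g)(\int\sqrt g)^2A_K/n\}^{1/3}$. The product $j(g)(\int\sqrt g)^2$ equals 4 for the exponential density and 2 for the uniform density. With Theorem 1 this proves (iii).

Finally, the von Mises conditions place both tails in extreme value domains of attraction. There Pickands' estimator is consistent in probability whenever $k\to\infty$ and $k/n\to0$ \cite[Sec.~3.3]{HF}. Both $\widehat\gamma_0-\widehat a$ and $\widehat\gamma_1-\widehat b$ lie in $[-\frac14,\frac34)$. Thus, with probability tending to one, $(\widehat a,\widehat b)$ is one of the at most four integer pairs to which (ii) applies. Markov's inequality for these pairs proves Theorem 6. \hfill$\Box$

\end{document}
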